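# A Short Proof of the Query Bounds for Hidden Stars and Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon and Asodi determined, up to polylogarithmic factors, how many deterministic nonadaptive edge-detecting queries are needed to learn a star or a clique of a given size hidden among $n$ vertices. We give a short proof of their bounds, in which one counting argument replaces five separate lower bound proofs. The argument also gives more. Stars with $k$ edges, $2\le k\le n-2$, require $\Omega(\min(n^2,k^3\log n/\log k))$ queries, and cliques with $k$ vertices, $2\le k\le n-1$, require $\Omega(\min(n,k^2\log n/\log k))$ queries.

## 1 Introduction

An unknown graph is taken from a known family $\mathcal H$ of graphs on $V=\{1,\dots,n\}$. A *query* is a set $F\subseteq V$, and its answer is "yes" exactly when $F$ contains an edge of the unknown graph. A query *separates* two graphs if they give it different answers. A family $\mathcal F$ of queries *solves the $\mathcal H$-problem* if every two distinct members of $\mathcal H$ are separated by one of its queries. Below, $\log$ is the binary logarithm, and implied constants are absolute unless we say otherwise.

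The model arose in genome sequencing, and was studied for Hamiltonian cycles in [8] and for matchings in [3]. The main result of Alon and Asodi [2], stated there as Theorems 2.2 and 3.4, gives nearly matching bounds for stars and for cliques of a given size. Most of their work goes into the lower bounds, which take five propositions and three lemmas. For small $k$ they use reductions to the bound on cover-free families of D'yachkov and Rykov [4] and Ruszinkó [10]. For large $k$ they sort the queries by size and hit the large ones with a random set, at the cost of logarithmic factors. Cliques of intermediate size need a further probabilistic argument.

Füredi [7] has a very short proof of the cover-free bound, but it replaces only one of these three lemmas. Related bounds for generalized cover-free families are due to Stinson, Wei and Zhu [11] and, for large parameters, to Abdi and Bshouty [1]. The latter adapt the method of [2] and also lose logarithmic factors.

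Here we prove both theorems from scratch, with stronger lower bounds. The idea is to fix a set $K$ of about $k/2$ vertices *first*, and only then decide where inside $K$ two hidden graphs should differ. Only queries meeting $K$ in at most two vertices matter, and a typical vertex or pair of $K$ lies in few of them. Another $k/2$ vertices, chosen greedily, make these few queries useless. This works for both families, and for small and large $k$ alike. It needs no sorting of queries by size, no probability estimates and no theorem on cover-free families.

Several ingredients are borrowed. The upper bound constructions are essentially those of [2]. So are the pairs of graphs that are hard to separate, and the idea of disabling a query by adding some of its vertices to both graphs. Splitting queries into small groups and counting the groups is the "own subset" method of [6, 7, 10]. Classifying queries by their intersection with a fixed set is close in spirit to the recursion in [11].

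Section 2 treats stars and contains all the lemmas. Section 3 applies the same lemmas to cliques, and Section 4 has some final remarks. The additional results of [2], on graphs of unknown size and on general graphs, are not considered.

## 2 Stars

Let $\mathcal S_k$ be the family of graphs on $V$ whose edges form a star with $k$ edges.

**Theorem 2.1** *Let $n\ge3$ and $1\le k\le n-2$.*

*(i) The $\mathcal S_k$-problem can be solved with $O(k^3\log n)$ queries. If $k\ne2$, or if $n$ is sufficiently large, it can also be solved with at most $\lceil n(n-2)/2\rceil$ queries.*

*(ii) For every $0<\epsilon<1$, a family that solves it contains at least $(1-\epsilon)\binom n2$ pairs or has size $\Omega(\epsilon^3k^3)$.*

*(iii) A family that solves it has size $\Omega\big(\min\big(n^2,\frac{k^3\log n}{\log (2k)}\big)\big)$.*

*For $k=n-1$, the smallest number of queries is exactly $\lceil\log n\rceil$.*

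This gives Theorem 2.2 of [2]. With $\epsilon=(\log n)^{-2/3}$, part (ii) says that there are $(1-o(1))\binom n2$ pairs or $\Omega(k^3/\log^2n)$ queries. For $2\le k\le\sqrt n$, part (iii) reads $\Omega(k^3\log n/\log k)$. The proviso in (i) is not displayed in that theorem, but the proof in [2] needs it too. It cannot be dropped, since $n=4$, $k=2$ requires five queries [2, Proposition 2.4].

Table 1: Lower bounds for the $\mathcal S_k$-problem.

| $k$ | In [2] | Theorem 2.1 |
|---|---|---|
| $2\le k\le\sqrt n$ | $\Omega(k^3\log n/\log k)$ | $\Omega(k^3\log n/\log k)$ |
| $\sqrt n<k\le n^{2/3}$ | $\Omega(k^3/\log^2n)$ | $\Omega(k^3)$ |
| $n^{2/3}<k\le n-2$ | $\Omega(\min(n^2,k^3/\log^2n))$ | $\Omega(n^2)$ |

We start with the upper bounds. One random construction serves for both stars and cliques.

**Lemma 2.2** *Suppose that $|\mathcal H|\ge2$, that each member of $\mathcal H$ has at most $h$ non-isolated vertices, and that any two members differ in at least $d\ge1$ edges. Then $O(\frac{h^2}{d}\log|\mathcal H|)$ queries solve the $\mathcal H$-problem.*

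**Proof:** Put each vertex in $F$ independently with probability $p=1/(2h)$. Given two members of $\mathcal H$, let $U$ be the set of vertices that are non-isolated in at least one of them. If $F\cap U$ is an edge of exactly one of the two graphs, then $F$ separates them. This has probability at least
$$dp^2(1-p)^{2h-2}\ge\frac{d}{4eh^2}=:\rho.$$
Take $\lceil 2\rho^{-1}\ln|\mathcal H|\rceil$ independent queries. The expected number of unseparated pairs of graphs is at most $\binom{|\mathcal H|}2|\mathcal H|^{-2}<1$. □

**Proof of Theorem 2.1(i) and of the case $k=n-1$:** Since $|\mathcal S_k|\le n^{k+1}$, Lemma 2.2 with $h=k+1$ and $d=1$ gives the first bound. For $k=2$ and large $n$ this implies the second bound.

For $k\ge3$, query the $\lceil n(n-2)/2\rceil$ pairs outside a fixed maximum matching. This reveals at least $k-1\ge2$ edges, and hence the center. If an edge is missing, it is the matching edge at the center. For $k=1$, the query $V\setminus\{v\}$ tells whether $v$ lies on the hidden edge, so $n-1\le\lceil n(n-2)/2\rceil$ queries suffice.

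Finally, $|\mathcal S_{n-1}|=n$, so $\ell=\lceil\log n\rceil$ queries are necessary when $k=n-1$. Label the vertices by distinct binary words of length $\ell$, including $11\cdots1$, $10\cdots0$ and $01\cdots1$. For each $i$, query the set of vertices whose $i$-th bit is 1. This set has at least two vertices, so the answer is the $i$-th bit of the center. □

We turn to the lower bounds. Let $\mathcal F$ be a family of $m\ge1$ queries. Sets with fewer than two vertices separate nothing, so we assume that $\mathcal F$ has none. Let $t$ and $j$ be positive integers, and let $\mathcal F^{(t)}$ be the family of all intersections of at least one and at most $t$ members of $\mathcal F$. In particular, $\mathcal F^{(1)}=\mathcal F$.

**Definition 2.3** *A set $R$ of one or two vertices is* loose *if every member of $\mathcal F^{(t)}$ containing $R$ has at least three vertices. Given a set $K\supseteq R$ of $4j$ vertices, the* load *of $R$ is the number of queries $F\in\mathcal F$ with $R\subseteq F$ and $|F\cap K|\le2$. We call $R$* light in $K$ *if it is loose and its load is at most $tj$.*

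**Lemma 2.4** *If $R_1$ and $R_2$ are light in $K$, then there is a set $W\supseteq K$ of at most $8j$ vertices such that every query of $\mathcal F$ containing $R_1$ or $R_2$ has at least three vertices in $W$.*

**Proof:** For $i=1,2$, split the queries counted in the load of $R_i$ into at most $j$ nonempty groups of size at most $t$. The intersection of a group contains the loose set $R_i$. It therefore contains a vertex of $K$ and two other vertices. Form $W$ by adding these two vertices to $K$, for each of the at most $2j$ groups. Every query in a group now has three vertices in $W$. Any other query containing $R_1$ or $R_2$ already has three vertices in $K$. □

Lemma 2.4 will show that $\mathcal F^{(t)}$ is large. The next lemma turns this into a bound on $m$.

**Lemma 2.5** *Let $q,N\ge1$ and $t=\lceil m/q\rceil$. If $|\mathcal F^{(t)}|\ge N$, then*
$$m\ge\min\Big(N,\ \frac{q\log N}{2\log(eq)}\Big).$$

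**Proof:** If $t=1$, then $m\ge N$. Otherwise $m>q(t-1)\ge qt/2$, and the claim follows from
$$N\le\sum_{i=1}^t\binom mi\le q^t\Big(1+\frac1q\Big)^m\le(eq)^t.\qquad\square$$

**Proposition 2.6** *Let $8\le k\le n-2$ and $j=\lfloor k/8\rfloor$, and suppose that $\mathcal F$ solves the $\mathcal S_k$-problem. For every $t\ge1$, the fraction $\lambda$ of pairs in $V$ that are loose satisfies*
$$\lambda\le\frac1{3j}+\frac m{6tj^3}.\tag{1}$$

**Proof:** Fix any set $K$ of $4j$ vertices. Suppose that two distinct pairs $\{u,v\}$ and $\{u,w\}$ are light in $K$. Take $W$ from Lemma 2.4 and enlarge it to exactly $k+2$ vertices. Consider the stars with center $u$ and vertex sets $W\setminus\{v\}$ and $W\setminus\{w\}$. A query of $\mathcal F$ separating them must contain $\{u,v\}$ or $\{u,w\}$. But then it contains $u$ and two more vertices of $W$, hence an edge of each star. This is a contradiction.

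Thus the light pairs form a matching, and there are at most $2j$ of them. Each query contributes to the load of at most one pair, so at most $m/(tj)$ pairs have load greater than $tj$. Hence at most $2j+m/(tj)$ of the $\binom{4j}2\ge6j^2$ pairs in $K$ are loose. Averaging over all $K$ gives (1). □

**Proof of Theorem 2.1(ii) and (iii):** If $k<8$, both parts follow from $m\ge\log|\mathcal S_k|\ge\log n$. So let $k\ge8$ and $j=\lfloor k/8\rfloor\ge k/16$.

For (ii), take $t=1$. The loose pairs are then exactly the pairs not in $\mathcal F$. If $\lambda>\epsilon$, one of the two terms in (1) exceeds $\epsilon/2$, so $\epsilon j<1$ or $m>3\epsilon j^3$. As $m\ge1$, in both cases $m\ge\epsilon^3j^3$.

For (iii), take $t=\lceil m/j^3\rceil$. Then (1) gives $\lambda\le\frac13+\frac16=\frac12$. A pair that is not loose is itself a member of $\mathcal F^{(t)}$. Now apply Lemma 2.5 with $q=j^3$ and $N=\frac12\binom n2$. □

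## 3 Complete Graphs

Let $\mathcal C_k$ be the family of graphs on $V$ whose edges form a clique on $k$ vertices. For $k=1$ and $k=n$ there is only one such graph, and nothing to learn.

**Theorem 3.1** *Let $2\le k\le n-1$ and $s=n-k$.*

*(i) The $\mathcal C_k$-problem can be solved with $O(k^2\log n)$ queries, and also with at most $(s+1)\lceil n/2\rceil$ queries.*

*(ii) A family that solves it contains at least $n/4$ pairs or has size $\Omega(k^2)$.*

*(iii) A family that solves it has size $\Omega\big(\min\big(n,\frac{k^2\log n}{\log k}\big)\big)$.*

This gives Theorem 3.4 of [2], where (ii) appears with $\Omega(k^2/\log n)$. For $k\le\sqrt n$ we have $k^2\log n/\log k\le2n$. Hence (iii) contains the other two lower bounds of that theorem, namely $\Omega(k^2\log n/\log k)$ for $k\le n^{1/3}$ and $\Omega(k^2)$ for $k\le\sqrt n$.

Table 2: Lower bounds for the $\mathcal C_k$-problem.

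| $k$ | In [2] | Theorem 3.1 |
|---|---|---|
| $2\le k\le\sqrt n$ | $\Omega(k^2\log n/\log k)$ | $\Omega(k^2\log n/\log k)$ |
| $\sqrt n<k\le n-1$ | $\Omega(\min(n,k^2/\log n))$ | $\Omega(n)$ |

**Proof of Theorem 3.1(i):** Since $|\mathcal C_k|\le n^k$, Lemma 2.2 with $h=k$ and $d=k-1$ gives the first bound.

For the second, query the edges of a graph of minimum degree at least $s+1$. Only $s$ vertices lie outside the clique, so a vertex is in the clique exactly when some query containing it is answered "yes". To obtain such a graph, arrange $1,\dots,n$ on a circle and join each vertex to the $\lfloor(s+1)/2\rfloor$ nearest vertices on each side. If $s+1$ is odd, add the pairs $\{i,i+\lfloor n/2\rfloor\}$ for $1\le i\le\lceil n/2\rceil$. As $s+1\le n-1$, all degrees are at least $s+1$, and there are at most $(s+1)\lceil n/2\rceil$ edges. □

For the lower bounds we keep the notation of Section 2, identifying a vertex $v$ with the set $\{v\}$.

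**Proposition 3.2** *Let $8\le k\le n-1$ and $j=\lfloor k/8\rfloor$. If $\mathcal F$ solves the $\mathcal C_k$-problem and $m\le tj^2$, then $\mathcal F^{(t)}$ has at least $n/4$ members of size at most two.*

**Proof:** Otherwise more than $n/2\ge4j$ vertices are loose. Let $K$ consist of $4j$ of them. Each query contributes to the load of at most two vertices, so at most $2m/(tj)\le2j$ vertices of $K$ have load greater than $tj$. Hence two distinct vertices $u,v$ are light in $K$.

Take $W$ from Lemma 2.4 and enlarge it to exactly $k+1$ vertices. A query of $\mathcal F$ separating the cliques on $W\setminus\{u\}$ and $W\setminus\{v\}$ must contain $u$ or $v$. But then it has three vertices in $W$, hence an edge of each clique. This is a contradiction. □

**Proof of Theorem 3.1(ii) and (iii):** If $k<8$, use $m\ge\log|\mathcal C_k|\ge\log n$. Otherwise let $j=\lfloor k/8\rfloor\ge k/16$. If $m\le j^2$, Proposition 3.2 with $t=1$ gives at least $n/4$ pairs in $\mathcal F$, which proves (ii). For (iii), use Proposition 3.2 with $t=\lceil m/j^2\rceil$, and then Lemma 2.5 with $q=j^2$ and $N=n/4$. □

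## 4 Concluding Remarks

- Alon and Asodi ask to close the polylogarithmic gaps in their bounds. Theorem 2.1 does this for stars of polynomial size. For fixed $\delta>0$ and $n^\delta\le k\le n-2$, the optimal number of queries is $\Theta(\min(n^2,k^3))$, with constants depending on $\delta$.

  The required upper bound $O(k^3)$ comes from a standard Reed–Solomon construction [5, 9]. Let $D=\lceil1/\delta\rceil$, choose a prime $p$ with $2D(k+1)<p\le4D(k+1)$, and give the vertices distinct polynomials $f_z$ over $\mathbb F_p$ of degree less than $D$. Query the sets $\{z:f_z(x)\in\{a,b\}\}$ for all $x,a,b\in\mathbb F_p$. Suppose that $\{u,v\}$ is an edge of one star but not of another. The second star has at most $k+1$ non-isolated vertices $z\ne u,v$, and each such $f_z$ agrees with $f_u$ or $f_v$ at fewer than $2D$ points. Choose $x$ outside all these points. The query with $a=f_u(x)$ and $b=f_v(x)$ separates the two stars.

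- For $k=n^{o(1)}$, the upper and lower bounds proved here still differ by a factor of order $\log k$, for both families. It enters through the count of groups in Lemma 2.5, just as it does in the bounds for cover-free families in [7, 10].
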